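# The price of linear internal models in capacitated and optimal flow control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact balancing of inventory networks whose lines have symmetric capacity bounds and whose supply is a zero-sum trigonometric polynomial with known frequencies. We determine how much capacity, beyond the cut condition, is needed by continuous edge controllers with a linear internal model, with or without saturation and local anti-windup. The worst-case factor over all networks equals the least $L^1$ norm of a kernel that uses the frequencies of the controller and reproduces those of the supply. An explicit, globally convergent controller attains this factor without knowledge of the network. With one copy of the exosystem, the factor is $4/\pi$ for one sinusoid and asymptotic to $2\sqrt{r/\pi}$ for $r$ rationally independent sinusoids. For the latter supplies, the controller order that guarantees a fixed factor larger than one on all networks is $2^{\Theta(r)}$. A similar formula gives the worst-case loss of optimality under power costs.

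## 1 Introduction

Internal model controllers on the edges of a network can route an unmeasured, time-varying supply using only local imbalances. Bürger and De Persis [BD13], [BD15], building on [DP13], developed this approach for incrementally passive networks. They obtained optimal routing in two cases, quadratic costs and constant supply. The conclusions of [BD13] leave open the role of bounded interactions, which in a distribution network are the line capacities.

For constant supply, saturated integral action handles capacities, see [WS13], [BDA15]. For time-varying signals, regulation under saturation is usually studied under the hypothesis that some linear steady-state input respects the bounds [LSS96]. In over-actuated plants, nonlinear steady-state inputs can do better [VG13]. Nonlinear internal models built from the solution map also give local exact tracking in time-varying optimization [BV24], but in a network that map depends on global data.

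The obstacle for a linear internal model is that each line must carry a trigonometric polynomial. A supply that can be routed at every instant need not admit a routing of this form. We ask how much capacity is lost for this reason, and how many additional oscillators recover it.

There are three contributions. First, we construct a passive edge controller that respects hard bounds and converges whenever a strictly feasible routing with its frequencies exists. When suitably initialized, it selects the routing of least average cost among those with these frequencies. Second, we compute the exact worst-case loss in capacity, and in power costs, for every pair of supply and controller frequency sets. Third, we show that for rationally independent frequencies a bounded loss requires exponential order, even if each line has its own frequencies, chosen with full knowledge of the network. The lower bounds concern continuous controllers with linear internal models, and the worst-case networks are large.

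Related static questions are the flow-cut gap [LR99], oblivious routing [Räc08], and the square-root gap of affine policies in robust linear programming [BG12]. Section 4.4 is a direct transfer of the first two. Our constants are classical norms of Fourier projections and multipliers [Rud62], [Zyg59]. The new point is that networks realize them. The construction is inspired by the linearization of Lipschitz maps through averaging over translations [Lin64].

Section 2 states the problem and the necessary conditions. The controller is given in Section 3, and Section 4 determines its price.

**Preliminaries:** A network is a connected graph with $n$ nodes, $m$ lines, incidence matrix $B$ and capacities $c_k>0$. Parallel lines are allowed. For a node set $U$, $c(\delta U)$ is the total capacity of the lines joining $U$ to its complement.

A *frequency set* is a finite set $\Lambda=-\Lambda\subset\mathbb R$. The real signals $f(t)=\sum_{\nu\in\Lambda}\hat f(\nu)e^{\mathrm i\nu t}$ form a space $\mathcal T_\Lambda$ of dimension $|\Lambda|$. With $\mathcal M$ the time average, we write
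$$\langle f,g\rangle=\mathcal M(fg),\quad \|f\|_p=(\mathcal M|f|^p)^{1/p},\quad \|f\|_\infty=\sup|f|,\quad D_\Lambda(t)=\sum_{\nu\in\Lambda}e^{\mathrm i\nu t}.$$
Let $\omega$ be a basis of the additive group generated by $\Lambda$. Each element of $\mathcal T_\Lambda$ is a function on a torus $\mathbb T$, evaluated along $\theta=\omega t$, and we identify the two. By the Kronecker–Weyl theorem, averages and suprema in time equal those over $\mathbb T$. Convolution on $\mathbb T$ uses normalized Haar measure. The exponent conjugate to $p$ is $p'$.

## 2 Problem formulation and necessary conditions

Consider the inventory system
$$\dot x=B\lambda+d(t),\qquad |\lambda_k|\le c_k. \tag{1}$$
The signal $d=Pw$ is generated by $\dot w=Sw$, with $S$ skew-symmetric and with spectrum $\mathrm i\Omega$. Accordingly, a *supply* is an element $d\in\mathcal T_\Omega^n$ with $\mathbf 1^Td=0$. A *routing* of $d$ is a signal $f$ with $Bf+d=0$. Each line has a finite-dimensional controller
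$$\dot\xi_k=F_k(\xi_k,v_k),\qquad \lambda_k=H_k(\xi_k,v_k),\qquad v=-B^Tx, \tag{2}$$
where $F_k$ and $H_k$ are continuous and $|H_k|\le c_k$.

**Definition 1.** A solution of (1), (2) is *regulated* if it is bounded on $[0,\infty)$ and $B^Tx(t)\to0$. The controllers solve the *balancing problem* if every solution is regulated.

**Definition 2.** Controller $k$ has the *linear internal model* $\Lambda_k$ if $H_k(\xi_k(\cdot),0)\in\mathcal T_{\Lambda_k}$ for every solution of $\dot\xi_k=F_k(\xi_k,0)$ that is bounded on $\mathbb R$. It has this model *below saturation* if the requirement is imposed only on outputs with $\sup_t|H_k(\xi_k(t),0)|<c_k$.

The second notion covers any linear controller of order $q$ followed by a saturation, with any continuous anti-windup term that vanishes while the line is unsaturated. In that case $\Lambda_k$ is given by the eigenvalues on the imaginary axis, so $|\Lambda_k|\le q$.

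For $\Lambda\supset\Omega$, and with $d(U)=\sum_{i\in U}d_i$, define
$$\operatorname{cut}(d)=\max_{U}\frac{\|d(U)\|_\infty}{c(\delta U)},\qquad 
\operatorname{opt}^\Lambda_\infty(d)=\min_{f\in\mathcal T_\Lambda^m,\ Bf+d=0}\ \max_k\frac{\|f_k\|_\infty}{c_k},$$
where $U$ ranges over the nonempty proper node sets. By the max-flow min-cut theorem [Gal57], $\operatorname{cut}(d)\le1$ holds exactly when $d(t)$ can be routed within the capacities at each time $t$.

**Proposition 1.** *If (1), (2) has a regulated solution, then there are solutions of $\dot\xi_k=F_k(\xi_k,0)$, bounded on $\mathbb R$, whose outputs form a routing of $d$. Hence $\operatorname{cut}(d)\le1$. If all controllers have the linear internal model $\Lambda$, then $\operatorname{opt}_\infty^\Lambda(d)\le1$.*

*Proof.* Since $\mathbf 1^Tx$ is conserved, $x(t)$ converges. Choose $t_j\to\infty$ such that $d(t_j+\cdot)\to d$ uniformly. By the Arzelà–Ascoli theorem, a subsequence of $\xi(t_j+\cdot)$ converges locally uniformly to a bounded solution with zero input. Passing to the limit in the integrated form of (1) shows that its output $f$ satisfies $Bf+d=0$. Also $|f_k|\le c_k$, which gives both inequalities. ∎

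**Example 1.** Take a cyclically oriented triangle with unit capacities, and let $d=-Bf^0$ with $f_k^0=a\cos(t+2\pi k/3)$. Then $\operatorname{cut}(d)=\sqrt3a/2$. Every routing is obtained from $f^0$ by adding one common signal to all lines. A common sinusoid of frequency one does not help, so $\operatorname{opt}_\infty^{\{\pm1\}}(d)=a$. Adding $-\frac a6\cos3t$ lowers every peak to $\sqrt3a/2$. Thus an oscillator at a frequency absent from the supply saves capacity. This is the third-harmonic injection of power electronics [HG84].

## 3 Balancing and optimal routing under bounded interactions

We now show that the last condition of Proposition 1, made strict, is sufficient. Let $\mathcal P_k$ be the cost of line $k$. In this section $c_k=\infty$ is allowed.

**Assumption 1.** Each $\mathcal P_k$ is continuously differentiable. It is strongly convex if $c_k<\infty$, and strictly convex with superlinear growth if $c_k=\infty$.

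The controller state lies in the Euclidean space $\mathcal T_\Lambda$, where $\Lambda\supset\Omega$. Let $\Phi$ denote differentiation on this space, and put $D=D_\Lambda$. Then $\Phi$ is skew-symmetric, $e^{\Phi t}$ is the time shift, and $\langle D,e^{\Phi t}f\rangle=f(t)$. Define
$$\mathcal K_k=\{f\in\mathcal T_\Lambda:\|f\|_\infty\le c_k\},\qquad J_k(f)=\mathcal M\,\mathcal P_k(f),$$
$$\Psi_k(\eta)=\max_{f\in\mathcal K_k}\big(\langle\eta,f\rangle-J_k(f)\big),$$
and let $\psi_k(\eta)$ be the unique maximizer. We use three standard consequences of convex duality and shift invariance.

- **(a)** $\Psi_k$ is convex and $C^1$, with gradient $\psi_k$. One has $\langle\eta-\eta',\psi_k(\eta)-\psi_k(\eta')\rangle\ge0$, with equality only if $\psi_k(\eta)=\psi_k(\eta')$. The level sets of $\psi_k$ are convex.
- **(b)** If $c_k<\infty$, then $\psi_k$ is Lipschitz. If $\psi_k(\eta)$ is interior to $\mathcal K_k$, then $\eta=\nabla J_k(\psi_k(\eta))$.
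- **(c)** $\Psi_k$ is invariant under $e^{\Phi t}$. Hence $\psi_k(e^{\Phi t}\eta)=e^{\Phi t}\psi_k(\eta)$ and $\langle\psi_k(\eta),\Phi\eta\rangle=0$.

The proposed controller is
$$\dot\eta_k=\Phi\eta_k+Dv_k,\qquad \lambda_k=\langle D,\psi_k(\eta_k+Dv_k)\rangle. \tag{3}$$
Its state is a price waveform. The line computes its best admissible flow waveform for that price and applies the present value, so $|\lambda_k|\le c_k$ at all times. The controller has order $|\Lambda|$ and depends only on $\Lambda$, $c_k$ and $\mathcal P_k$. By (c), it has the linear internal model $\Lambda$.

The storage function below adapts the Bregman storage of [JOGC07], which [BD13] uses for constant disturbances. Property (c) is what makes it work along oscillating steady states.

**Theorem 1.** *Let Assumption 1 hold and let $\operatorname{opt}_\infty^\Lambda(d)<1$. Then (3) solves the balancing problem. If moreover $\eta(0)\in B^T\mathcal T_\Lambda^n$, for instance $\eta(0)=0$, then $\lambda(t)-f^*(t)\to0$. Here $f^*$ is the unique solution of*
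$$\min\ \sum_kJ_k(f_k)\quad\text{subject to}\quad f_k\in\mathcal K_k,\quad Bf+d=0. \tag{4}$$

*Proof. Boundedness.* Fix a routing $f\in\mathcal T_\Lambda^m$ with $\|f_k\|_\infty<c_k$, and set
$$W_k(t,\eta_k)=\Psi_k(\eta_k)-\langle\eta_k,e^{\Phi t}f_k\rangle.$$
A ball of fixed radius $\epsilon$ around $e^{\Phi t}f_k$ lies in $\mathcal K_k$. Hence $W_k\ge\epsilon\|\eta_k\|_2-C$ for some constant $C$. By (c) and the skew-symmetry of $\Phi$,
$$\dot W_k=v_k\big(\langle D,\psi_k(\eta_k)\rangle-f_k(t)\big). \tag{5}$$
Since $\dot x=B(\lambda-f)$, we obtain
$$\frac{d}{dt}\Big(\tfrac12|x|^2+\sum_kW_k\Big)=-\sum_k\big\langle Dv_k,\ \psi_k(\eta_k+Dv_k)-\psi_k(\eta_k)\big\rangle\le0.$$
All solutions are therefore bounded. The right-hand side is integrable and uniformly continuous in time, so it tends to zero.

*Limit trajectories.* Let $t_j\to\infty$. Along a subsequence, $\omega t_j\to\theta_0$ in $\mathbb T$ and the shifted solutions converge locally uniformly. The limit $(\bar x,\bar\eta)$ is a bounded solution on $\mathbb R$ for the supply $\bar d=d(\cdot+\theta_0)$. By (a), it satisfies
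$$\psi_k(\bar\eta_k+D\bar v_k)=\psi_k(\bar\eta_k)\quad\text{for all }t. \tag{6}$$
Put $\zeta_k=e^{-\Phi t}\bar\eta_k$, so that $\dot\zeta_k=e^{-\Phi t}D\bar v_k$. By (6), (c) and the convexity of level sets,
$$\psi_k(\zeta_k+\tau\dot\zeta_k)=\psi_k(\zeta_k)\qquad(0\le\tau\le1).$$
If $c_k<\infty$, the Lipschitz property shows that $\psi_k(\zeta_k(t))$ has right derivative zero everywhere. If $c_k=\infty$, then $\psi_k$ is injective by (b), so $\dot\zeta_k=0$. In both cases $\psi_k(\zeta_k(t))$ is a fixed element $\bar f_k\in\mathcal K_k$, and the limit flow is $\bar\lambda_k(t)=\bar f_k(t)$.

*Balancing.* The bounded signal $\bar x$ has derivative $B\bar f+\bar d\in\mathcal T_\Lambda^n$. Hence $\bar v_k\in\mathcal T_{\Lambda\cup\{0\}}$. For $\nu\in\Lambda$, the coordinate $\hat\zeta_k(\nu)$ is bounded and has derivative $e^{-\mathrm i\nu t}\bar v_k(t)$. So $\bar v_k$ has no component at any $\nu\in\Lambda$, and it is constant.

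Suppose $\bar v_k\neq0$, which requires $0\notin\Lambda$. Apply the last identity of (c) at the two points in (6) and subtract. This gives $\bar v_k\bar f_k'(t)=0$. Thus $\bar f_k$ is constant, and therefore zero. Zero is interior to $\mathcal K_k$, so (b) and (6) give $D\bar v_k=0$, a contradiction.

Hence $\bar v=0$. It follows that $\bar x$ is constant and $B\bar f+\bar d=0$. Since the sequence $t_j$ was arbitrary, $B^Tx(t)\to0$.

*Optimality.* The subspace $B^T\mathcal T_\Lambda^n$ is invariant for $\eta$, because $v=-B^Tx$. If it contains $\eta(0)$, then every routing $\tilde f\in\prod_k\mathcal K_k$ of $\bar d$ satisfies
$$\sum_k\big(J_k(\tilde f_k)-J_k(\bar f_k)\big)\ge\sum_k\langle\bar\eta_k(0),\tilde f_k-\bar f_k\rangle=0.$$
By uniqueness and translation invariance, $\bar f=f^*(\cdot+\theta_0)$. Thus $\lambda(t_j)-f^*(t_j)\to0$ along the subsequence, which proves the claim. ∎

**Remark 1** (nonlinear output agreement). Replace the inventories by incrementally passive nodes with continuous dynamics, continuous scalar outputs $y$ and inputs $u=B\lambda$. Suppose that:

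- the regulator equations of [BD13] have a bounded solution whose input $u^w$ is a supply with $\operatorname{opt}_\infty^\Lambda(u^w)<1$;
- the storage $V\ge0$ relative to this solution tends to infinity with $|x|$, uniformly in time.

Build $\psi_k$ with capacity $c_k-\epsilon$, for small $\epsilon>0$. Use the output $\lambda_k=\langle D,\psi_k(\eta_k)\rangle+\epsilon\tanh v_k$ with $v=-B^Ty$, and choose $f$ with $Bf=u^w$. Then (5) gives $\dot V+\sum_k\dot W_k\le-\epsilon\sum_kv_k\tanh v_k$. Boundedness and Barbalat's lemma yield output agreement with $|\lambda_k|\le c_k$.

## 4 The price of an internal model

We compare routings in $\mathcal T_\Lambda^m$ with the best instantaneous routing. From now on the numbers $c_k$ are finite. For $1<p<\infty$ they serve only as cost weights. Define
$$\|f\|_{p,c}=\Big(\sum_kc_k^{1-p}\|f_k\|_p^p\Big)^{1/p},\qquad \|f\|_{\infty,c}=\max_k\frac{\|f_k\|_\infty}{c_k}.$$
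Let $\operatorname{opt}_p^\Lambda(d)$ be the minimum of $\|f\|_{p,c}$ over routings in $\mathcal T_\Lambda^m$. Let $\operatorname{opt}_p(d)$ be the minimum over all measurable routings on $\mathbb T$, which is obtained by optimizing at each point. Thus $\operatorname{opt}_\infty(d)=\operatorname{cut}(d)$. For finite $p$, $\operatorname{opt}_p(d)^p$ is the time average of the optimal instantaneous cost, with $\mathcal P_k(\lambda)=c_k^{1-p}|\lambda|^p$.

Write $\|g\|_{(p)}$ for the norm of the operator $h\mapsto g*h$ on real $L^p(\mathbb T)$. In particular $\|g\|_{(\infty)}=\|g\|_1$. Set
$$\kappa_p(\Omega,\Lambda)=\min\big\{\|g\|_{(p)}:\ g\in\mathcal T_\Lambda,\ \hat g(\nu)=1\text{ for all }\nu\in\Omega\big\}.$$

**Theorem 2.** *For all nonempty frequency sets $\Omega\subset\Lambda$ and all $1<p\le\infty$,*
$$\sup\ \frac{\operatorname{opt}_p^\Lambda(d)}{\operatorname{opt}_p(d)}=\kappa_p(\Omega,\Lambda),$$
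*where the supremum is over all networks and all nonzero supplies with frequencies in $\Omega$.*

The lower bound rests on the following construction, which is used again in Section 4.3.

**Lemma 1.** *Let $1<p\le\infty$, and let $\Gamma\supset\Omega$ be a frequency set with torus $\mathbb T$. Take finitely many weights $\alpha_i>0$ with sum one, real functions $h_i$ in the unit ball of $L^p(\mathbb T)$, and $\mu_i\in\mathcal T_\Gamma$. Suppose that*
$$\sum_i\alpha_i\,\hat h_i(\nu)\overline{\hat\mu_i(\nu)}=0\qquad\text{for all }\nu\in\Gamma\setminus\Omega. \tag{7}$$
*Let $0<\beta'<\beta:=\sum_i\alpha_i\langle h_i,\mu_i\rangle$. Then there are a network and a supply $d\ne0$ with the following property. If $f$ is a routing of $d$ by trigonometric polynomials with arbitrary frequencies, and*
$$|\langle f_k,\mu_i(\cdot-\varphi)\rangle|\le\|f_k\|_p\qquad\text{for all }k,\ i\text{ and }\varphi\in\mathbb T, \tag{8}$$
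*then $\|f\|_{p,c}\ge\beta'\operatorname{opt}_p(d)$.*

*Proof.* The nodes will form a grid in $\mathcal T_\Gamma$. Lines point approximately along the translates of $\mu_i$ and carry the corresponding translates of $h_i$.

*Step 1: a flux with frequencies in $\Omega$.* Let $N=|\Gamma|$, and let the entries of $b(\theta)\in\mathbb R^N$ be an orthonormal basis of $\mathcal T_\Gamma$. Then $|b(\theta)|^2=N$. Give the pairs $\sigma=(i,\varphi)$ the probability measure $\alpha_i\,d\varphi$. Put $h_\sigma=h_i(\cdot-\varphi)$, and define $a_\sigma\in\mathbb R^N$ by $b^Ta_\sigma=\mu_i(\cdot-\varphi)$. Set
$$Q(\theta)=\int h_\sigma(\theta)\,a_\sigma\,d\sigma .$$
Then
$$b(\theta')^TQ(\theta)=\sum_i\alpha_i\int h_i(\theta-\varphi)\,\mu_i(\theta'-\varphi)\,d\varphi .$$
This is a trigonometric polynomial in $\theta-\theta'$, with coefficients $\sum_i\alpha_i\hat h_i(\nu)\overline{\hat\mu_i(\nu)}$. By (7), its frequencies lie in $\Omega$. The vectors $b(\theta')$ span $\mathbb R^N$, so
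$$Q\in\mathcal T_\Omega^N,\qquad b(\theta)^TQ(\theta)=\beta\quad\text{for all }\theta. \tag{9}$$

*Step 2: discretization.* Fix $\delta>0$. Partition the set of pairs $\sigma$ into finitely many cells $C_l$ of positive measure $\gamma_l$. Choose the cells small enough that there are nonzero rational vectors $a_l$ with $|a_\sigma-a_l|\le\delta$ on $C_l$. The functions $u_l=\int_{C_l}h_\sigma\,d\sigma$ are continuous. Minkowski's inequality gives
$$\|u_l\|_p\le\gamma_l,\qquad \Big\|Q_j-\sum_la_{l,j}u_l\Big\|_p\le\delta\quad(j=1,\dots,N). \tag{10}$$
Let $M$ be a common denominator of all the $a_{l,j}$.

*Step 3: the network.* For a large integer $L$, take the node set $\{1/M,\dots,L/M\}^N$. Insert a *short* line from $z$ to $z+e_j/M$ and a *long* line from $z$ to $z+a_l$ whenever both endpoints are nodes. Let $f^0$ equal $MQ_j$ on the short lines of direction $j$, and zero on the long lines. By (9), $d=-Bf^0$ is a supply.

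We construct a second routing $f^1$. Join the endpoints of each long line by the monotone path of short lines that changes the coordinates in increasing order. For a long line of type $l$, add the flow $u_l$ on that line and subtract it along the path. Each such change is a circulation.

A short line of direction $j$ lies on at most $M|a_{l,j}|$ paths of type $l$. Equality holds for all $l$ if its distance from the boundary of the grid exceeds $\max_l|a_l|$. Such an interior line carries $M(Q_j-\sum_la_{l,j}u_l)$. Hence every short line satisfies $\|f_k^1\|_p\le Ms_k$. Here $s_k=\delta$ for interior lines, and $s_k$ is a positive constant independent of $L$ for the remaining $O(L^{N-1})$ lines. For large $L$,
$$\sum_{\rm short}s_k\le2N\delta L^N .$$
Give long lines of type $l$ the capacity $\gamma_l$, and short lines the capacity $M^{p'}s_k$. The long lines have total capacity at most $L^N$. For finite $p$, the term $c_k^{1-p}\|f_k^1\|_p^p$ is at most $c_k$ on a long line and at most $s_k$ on a short line. For $p=\infty$, $\|f_k^1\|_\infty\le c_k$ on every line. In both cases
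$$\operatorname{opt}_p(d)\le\|f^1\|_{p,c}\le\big((1+2N\delta)L^N\big)^{1/p}. \tag{11}$$

*Step 4: the lower bound.* Let $\Delta_k$ be the displacement vector of line $k$, and let $f$ be a routing that satisfies (8). Pairing $B(f-f^0)=0$ with the node coordinates gives
$$\sum_kf_k\Delta_k=\sum_kf_k^0\Delta_k=(L-1)L^{N-1}Q.$$
This identity holds for every routing, so $d\ne0$. Multiply by $b^T$, average in time and use (9):
$$(1-1/L)L^N\beta=\sum_k\langle f_k,b^T\Delta_k\rangle .$$
On a long line, $b^T\Delta_k$ is uniformly within $\sqrt N\delta$ of a translate of some $\mu_i$. By (8), its term is at most $(1+\sqrt N\delta)\|f_k\|_p$. On a short line, the term is at most $\sqrt N\|f_k\|_p/M$. For any set $A$ of lines, Hölder's inequality gives
$$\sum_{k\in A}\|f_k\|_p\le\Big(\sum_{k\in A}c_k\Big)^{1/p'}\|f\|_{p,c}.$$
Applying this separately to the long and the short lines, and using (11), we obtain
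$$\frac{\|f\|_{p,c}}{\operatorname{opt}_p(d)}\ge\frac{(1-1/L)\,\beta}{(1+2N\delta)^{1/p}\big(1+\sqrt N\delta+\sqrt N(2N\delta)^{1/p'}\big)}.$$
Choose $\delta$ small and then $L$ large. ∎

*Proof of Theorem 2.* Let $g$ attain $\kappa_p$, and let $\phi$ be a measurable routing that attains $\operatorname{opt}_p(d)$. Put $f_k=g*\phi_k\in\mathcal T_\Lambda$. Then $Bf=-g*d=-d$ and $\|f\|_{p,c}\le\kappa_p\|\phi\|_{p,c}$. This proves the upper bound.

For the lower bound, let
$$\mathcal B=\{\mu\in\mathcal T_\Lambda:\ |\langle f,\mu\rangle|\le\|f\|_p\text{ for all }f\in\mathcal T_\Lambda\}.$$
This set is compact and translation invariant. For $g\in\mathcal T_\Lambda$, the norm $\|g\|_{(p)}$ is the maximum of
$$\langle g*h,\mu\rangle=\sum_{\nu\in\Lambda}\hat g(\nu)\hat h(\nu)\overline{\hat\mu(\nu)}$$
over $\|h\|_p\le1$ and $\mu\in\mathcal B$. By weak-\* compactness of the unit ball of $L^p$, these linear functionals of $g$ form a compact symmetric set. Its convex hull is therefore the dual unit ball.

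The number $\kappa_p$ is the distance from $D_\Omega$ to $\mathcal T_{\Lambda\setminus\Omega}$ in this norm. By the Hahn–Banach theorem, some finite convex combination $g\mapsto\sum_i\alpha_i\langle g*h_i,\mu_i\rangle$ vanishes on $\mathcal T_{\Lambda\setminus\Omega}$ and equals $\kappa_p$ at $D_\Omega$. The first property is (7) with $\Gamma=\Lambda$. Evaluation at $D_\Lambda$ gives $\beta=\kappa_p$. Every routing in $\mathcal T_\Lambda^m$ satisfies (8), so Lemma 1 completes the proof. ∎

### 4.1 The exact capacity margin

A class of controllers *has margin $\rho$* if it solves the balancing problem for every network and every supply with $\rho\operatorname{cut}(d)<1$. The controllers may be chosen after the network and the supply are known.

**Theorem 3.** *Let $\Omega\subset\Lambda$ be nonempty frequency sets, and let $\kappa=\kappa_\infty(\Omega,\Lambda)$.*

1. *Under Assumption 1, the controllers (3) have margin $\kappa$.*
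2. *For every $0<\rho<\kappa$ there are a network and a supply with $\rho\operatorname{cut}(d)<1$ such that no controllers (2) having the linear internal model $\Lambda$ below saturation admit even one regulated solution.*

*Proof.* The first part follows from Theorems 1 and 2.

For the second, Theorem 2 gives a network and a supply with $\operatorname{opt}_\infty^\Lambda(d)>\rho\operatorname{cut}(d)$. Scale $d$ so that
$$\rho\operatorname{cut}(d)<1<\operatorname{opt}_\infty^\Lambda(d).$$
Replace each line $k$ by two lines in series, with capacities $c_k$ and $2c_k$ and zero supply at the new node. This does not change $\operatorname{cut}(d)=\operatorname{opt}_\infty(d)$.

Suppose a regulated solution exists. In the routing of Proposition 1, both halves of line $k$ carry the same flow $f_k$, and $|f_k|\le c_k$. The second half thus stays below saturation, so $f_k\in\mathcal T_\Lambda$. This gives $\operatorname{opt}_\infty^\Lambda(d)\le1$ on the original network, a contradiction. ∎

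For the usual design $\Lambda=\Omega$, the only admissible kernel is $D_\Omega$. The least margin is then the Lebesgue constant $\|D_\Omega\|_1$.

| Supply | Least margin for $\Lambda=\Omega$ |
|---|---|
| constant | $1$ |
| one sinusoid | $4/\pi\approx1.273$ |
| constant and one sinusoid | $1/3+2\sqrt3/\pi\approx1.436$ |
| constant and the first $r$ harmonics | $(4/\pi^2)\ln r+O(1)$ |
| $r$ rationally independent sinusoids | $(2+o(1))\sqrt{r/\pi}$ |

The first three entries are elementary integrals, and the fourth is classical [Zyg59]. The last follows from the central limit theorem for $2\sum_j\cos\theta_j$.

### 4.2 Optimal distribution with power costs

Take the costs $c_k^{1-p}|\lambda_k|^p$ with $1<p<\infty$ and no flow bounds, and start (3) at $\eta(0)=0$. By Theorems 1 and 2, the long-run average cost is at most $\kappa_p^p$ times that of instantaneous optimization. No smaller factor holds on all networks for routings in $\mathcal T_\Lambda^m$.

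For one sinusoid and $\Lambda=\Omega$, one has $D_\Omega*h=2\langle h,\cos(\cdot-\varphi)\rangle\cos(\cdot-\varphi)$ for a suitable phase $\varphi$. Hence $\kappa_p=2\|\cos\|_p\|\cos\|_{p'}$. For cubic costs the worst excess is about $5.1\%$.

The loss vanishes precisely in the two cases solved in [BD13].

**Proposition 2.** *For $1<p\le\infty$, $\kappa_p(\Omega,\Lambda)=1$ if and only if $p=2$ or $\Omega=\{0\}$.*

*Proof.* Always $\kappa_p\ge1$, and $g=D_\Omega$ gives equality in the two stated cases. Otherwise, let $0\ne\nu\in\Omega$ and let $g$ attain $\kappa_p$. For $p=\infty$, we have $1=\langle g,\cos\nu t\rangle<\|g\|_1$.

For finite $p\ne2$, suppose that $T:h\mapsto g*h$ has norm one. Both $T$ and $T^*$ have the fixed space $\mathcal T_E$, where $E=\{\nu':\hat g(\nu')=1\}$. For $f\in\mathcal T_E$, put $f^\#=|f|^{p-1}\operatorname{sgn}f$. Then $\langle T^*f^\#,f\rangle=\langle f^\#,f\rangle$ and $\|T^*f^\#\|_{p'}\le\|f^\#\|_{p'}$. The equality case of Hölder's inequality gives $T^*f^\#=f^\#$, so $f^\#\in\mathcal T_E$. Iterating from $\cos\nu t$ produces infinitely many linearly independent elements of $\mathcal T_E$, a contradiction. ∎

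### 4.3 Controller order

For periodic supplies, few extra oscillators suffice. Let $\Omega=\{-r,\dots,r\}$, and write $D_M$ for the Dirichlet kernel of degree $M$. The de la Vallée Poussin kernel $D_{r+M}D_M/(2M+1)$ has coefficients one on $\Omega$. By the Cauchy–Schwarz inequality, its $L^1$ norm is at most $\sqrt{1+r/M}$. So for $0<\epsilon\le1$, order $O(r/\epsilon)$ gives margin $1+\epsilon$.

Independent frequencies behave very differently.

**Theorem 4.** *Let $\Omega=\{\pm\omega_1,\dots,\pm\omega_r\}$ with rationally independent $\omega_j$.*

1. *For every $q\ge2$ there are a network and a supply with*
$$\operatorname{cut}(d)<13\sqrt{(\log_2q)/r}$$
*such that no controllers (2) having linear internal models $\Lambda_k$ below saturation, with $|\Lambda_k|\le q$, admit a regulated solution. The sets $\Lambda_k$ may depend on the line, the network and the supply.*
2. *For every integer $s\ge1$, controllers of the form (3) achieve margin $2\sqrt s$ with order at most $(s+1)^{2\lceil r/s\rceil}$, and margin $1+1/s$ with order $(2s+1)^r$.*

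*In particular, margin $\rho$ requires $q\ge2^{r/(169\rho^2)}$. For each fixed $\rho>1$, the least sufficient size of the internal models is $2^{\Theta(r)}$.*

*Proof. A bound for kernels of low degree.* For an integer $K\ge1$, let
$$\Gamma_K=\Big\{\ell^T\omega:\ \ell\in\mathbb Z^r,\ \sum_j|\ell_j|\le K\Big\}.$$
We first show that
$$\kappa_\infty(\Omega,\Gamma_K)\ge\sqrt{r/(18K)}. \tag{12}$$
Bonami's inequality [Bon70] states that a polynomial $X$ of degree at most $K$ in independent uniform signs satisfies $\|X\|_a\le(a-1)^{K/2}\|X\|_2$ for $a\ge2$. Together with $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$, it gives $\|X\|_2\le3^K\|X\|_1$. Hence
$$\|X\|_{(2K)'}\le\|X\|_1^{1-1/K}\|X\|_2^{1/K}\le3\|X\|_1 .$$

Let $g$ be admissible for $\kappa_\infty(\Omega,\Gamma_K)$, and put $Y=\sum_j\cos\theta_j$. Fix $\theta$ and add $0$ or $\pi$ to each coordinate, independently and uniformly. Then $g$ becomes a polynomial of degree at most $K$ in the corresponding signs. The function $Y$ becomes a linear form with $L^{2K}$ norm at most $\sqrt{2Kr}$. By Hölder's inequality, $\mathbb E|gY|\le3\sqrt{2Kr}\,\mathbb E|g|$. Integrating over $\theta$ gives
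$$r=\langle g,Y\rangle\le3\sqrt{2Kr}\,\|g\|_1,$$
which is (12).

*Arbitrary sparse spectra.* We damp the high degrees and use sparsity to bound the remainder. This device is familiar from work on Pisier's inequality, see [IRR+20]. Let $K=\lceil\log_4q\rceil$, so that $K\le\log_2q$.

The Riesz product $R=\prod_j(1+\cos\theta_j)$ is nonnegative and has mean one. Its coefficient at $\ell\in\{0,\pm1\}^r$ is $2^{-\sum_j|\ell_j|}$. Let $R_K$ be its part with frequencies in $\Gamma_K$. If $f$ has at most $q$ frequencies, then $\sum_\nu|\hat f(\nu)|\le\sqrt q\,\|f\|_2$, and so
$$|\langle f,R_K(\cdot-\varphi)\rangle|\le\|f\|_\infty+2^{-K-1}\sqrt q\,\|f\|_2\le\tfrac32\|f\|_\infty .$$
Thus every such $f$ satisfies (8) with $p=\infty$ and $\mu=\frac23R_K$.

By the Hahn–Banach theorem in $L^1(\mathbb T)$, there is a real $h$ with $\|h\|_\infty\le1$, with $\hat h=0$ on $\Gamma_K\setminus\Omega$, and with $\langle h,D_\Omega\rangle=\kappa_\infty(\Omega,\Gamma_K)$. The single pair $(h,\mu)$ satisfies (7), and
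$$\beta=\tfrac13\kappa_\infty(\Omega,\Gamma_K)\ge\sqrt{\frac r{162K}}>\frac1{13}\sqrt{\frac r{\log_2q}} .$$
Apply Lemma 1 and scale the supply. We obtain the stated bound on $\operatorname{cut}(d)$, while every routing with at most $q$ frequencies per line violates a capacity. Subdividing the lines as in the proof of Theorem 3 proves the first part.

*Upper bounds.* The function
$$\tfrac12\Big|1+s^{-1/2}\sum_{j=1}^se^{\mathrm i\theta_j}\Big|^2$$
is nonnegative, has mean one, and has at most $(s+1)^2$ frequencies. Its coefficient at each $\pm e_j$ is $1/(2\sqrt s)$. Multiply $\lceil r/s\rceil$ copies in disjoint variables, integrate out any surplus variables, and multiply by $2\sqrt s$. The result is an admissible kernel with $L^1$ norm $2\sqrt s$.

Similarly, the product of $r$ Fejér kernels of degree $s$ is nonnegative, has mean one, and has coefficient $s/(s+1)$ at each $\pm e_j$. Multiplying by $1+1/s$ makes it admissible. Theorem 3 gives the second part. ∎

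**Remark 2.** Suppose each controller is a copy of this exosystem followed by a polynomial output map of degree $K$. It then has the internal model $\Gamma_K$. By (12) and Theorem 3, margin $\rho$ requires $K\ge r/(18\rho^2)$.

### 4.4 Network size

Large losses require large networks. The following argument is that of [Räc08] and [LR99], applied to signal-valued flows.

**Proposition 3.** *There is an absolute constant $C$ such that $\operatorname{opt}_\infty^\Omega(d)\le C\log n\cdot\operatorname{cut}(d)$ for all $\Omega$, all networks with $n\ge2$ nodes and all supplies. The order $\log n$ cannot be improved.*

*Proof.* By duality, there are linear functionals $\pi_i$ on $(\mathcal T_\Omega,\|\cdot\|_\infty)$ with
$$\sum_i\pi_i(d_i)=\operatorname{opt}_\infty^\Omega(d),\qquad\sum_{k=ij}c_k\|\pi_i-\pi_j\|\le1.$$
We use the following consequence of [FRT04] and [Gup01]. For every pseudometric $\varrho$ on $n$ points and all nonnegative weights on pairs, there is a tree metric $\varrho_T\ge\varrho$ on the same points whose weighted sum is at most $C\log n$ times that of $\varrho$.

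Apply this to $\varrho(i,j)=\|\pi_i-\pi_j\|$ with the weights $c_k$. For a tree edge $ab$, let $U_{ab}$ be the side containing $a$. Then
$$\sum_i\pi_i(d_i)=\sum_{ab\in T}(\pi_a-\pi_b)\big(d(U_{ab})\big)\le\operatorname{cut}(d)\sum_{ab\in T}\varrho_T(a,b)\,c(\delta U_{ab}).$$
The last sum equals $\sum_{k=ij}c_k\varrho_T(i,j)$, which is at most $C\log n$.

For sharpness, take a cubic expander with unit capacities and the supply
$$d=\sum_{i<j}(e_i-e_j)\cos\omega_{ij}t,$$
with rationally independent $\omega_{ij}$. Expansion gives $\operatorname{cut}(d)=O(n)$. In any routing $f\in\mathcal T_\Omega^m$, the coefficients of $\cos\omega_{ij}t$ form a unit flow between $i$ and $j$. By independence, $\|f_k\|_\infty$ is at least the sum of the absolute values of these coefficients on line $k$. Hence $\sum_k\|f_k\|_\infty\ge\sum_{i<j}\operatorname{dist}(i,j)$, which is at least a constant times $n^2\log n$. Since $m=3n/2$, the claim follows. ∎

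## 5 Conclusions

For supplies with finitely many known frequencies, we determined the exact worst-case capacity required by linear internal models, and gave a passive edge controller that attains it. If the supply frequencies include a nonzero one, no fixed finite internal model reaches the cut bound on all networks. For a periodic supply, an order linear in the highest harmonic comes within any fixed factor of that bound. For rationally independent frequencies, the order must be exponential in their number.

The lower bounds do not cover discontinuous feedback or general nonlinear steady-state generators. The networks in Theorem 4 are very large, and it remains open how the order needed for a fixed margin depends jointly on the number of frequencies and the number of nodes. One-directional lines and transport delays are also not treated here.
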